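\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\tn}{\widetilde{\nabla}}
\newcommand{\alg}[1]{\textnormal{\textsf{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{DASHA via Orthogonality: A Short Convergence Proof\\
with Larger Stepsizes and No Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Tyurin and Richt\'arik for
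\alg{DASHA}, a method for distributed nonconvex optimization with compressed
communication. Earlier proofs follow the error of the server and the errors of
the nodes through coupled recursions, which they combine in a Lyapunov function.
We observe that the errors of different nodes stay uncorrelated throughout the
run. The mean squared error of the server is therefore exactly $1/n$ times the
average one of the $n$ nodes, and a single recursion proves the theorem. The same
orthogonality handles \alg{DASHA-PAGE}, \alg{DASHA-MVR} and \alg{DASHA-SYNC-MVR},
inexact initialization, and the Polyak-\L ojasiewicz condition. One argument thus
yields all eight convergence theorems of the original paper, with no constant
worse than before. For \alg{DASHA}, the constant $16$ in the stepsize rule
becomes $2$.
\end{abstract}

\section{Introduction}

When a model is trained on many nodes, compressing their messages saves
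communication but adds noise to the gradient estimator. The \alg{DASHA} family
of \citet{TR} reduces this noise and the noise of the gradient oracle by two
separate mechanisms. In this way it combines the communication complexity of
\alg{MARINA} \citep{MARINA} with optimal oracle complexity. The methods take a few
lines to state, but their analysis is long. This paper shows that much of it can
be replaced by the Pythagorean theorem.

\subsection{Problem formulation}
A server and $n$ nodes solve
\[
  \min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\]
where only node $i$ can query the smooth, possibly nonconvex function $f_i$.
A random point $\widehat x$ is an \emph{$\varepsilon$-solution} if
$\E\norm{\nabla f(\widehat x)}^2\le\varepsilon$.

\subsection{Gradient oracles}
\noindent 1. \textbf{Gradient Setting.} Node $i$ evaluates $\nabla f_i$ exactly.

\noindent 2. \textbf{Finite-Sum Setting.} Here $f_i=\frac1m\sum_{j=1}^m f_{ij}$,
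and a sample is $\nabla f_{ij}$ for a uniform index $j$. The node may also
compute the full sum.

\noindent 3. \textbf{Stochastic Setting.} Here $f_i=\E_\xi f_i(\cdot\,;\xi)$, and
a sample is $\nabla f_i(\cdot\,;\xi)$ with $\xi\sim\mathcal D_i$.

In the last two settings, $\tn f_i$ and $\tn' f_i$ denote averages of $B$ and
$B'$ independent samples, respectively.

\subsection{Unbiased compressors}
\begin{assumption}\label{a:comp}
The random maps $\cC_1,\dots,\cC_n:\R^d\to\R^d$ are independent, and for some
$\omega\ge0$,
\[
  \E\,\cC_i(x)=x,\qquad \E\norm{\cC_i(x)-x}^2\le\omega\norm{x}^2
  \qquad\text{for all } x\in\R^d \text{ and all } i.
\]
\end{assumption}
For example, Rand$K$ keeps $K$ random coordinates and multiplies them by $d/K$.
It has $\omega=d/K-1$.

\section{Related Work}

\textbf{$\bullet$ The original analysis.}
The main results of \citet{TR} are their Theorems 6.1, 6.4 and 6.7, one for each
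oracle. Their appendix adds general initialization, \alg{DASHA-SYNC-MVR}, and four
Polyak-\L ojasiewicz (P\L) theorems. The proofs use up to four error recursions,
since the compression and oracle errors are each measured both at the server and
at the nodes. The weights of a Lyapunov function are then chosen case by case.
We keep their split into compression and oracle errors and their one-round bounds
on the noise, which we rederive below.

\noindent\textbf{$\bullet$ Later analyses.}
That scheme has been adapted to partial participation \citep{PP} and to matrix
stepsizes \citep{det}. The shortest treatment we know is by
\citet[Lemma~7 and Theorem~1]{SPB}. They fit the gradient setting into a general
framework of two coupled recursions, one for the server and one for the nodes,
and use a Lyapunov function containing both errors. Their parameters give the
coefficient $2\omega(4\omega+1)/n$ in the stepsize rule. The original coefficient
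is $16\omega(2\omega+1)/n$, and ours is $2\omega(2\omega+1)/n$.

\noindent\textbf{$\bullet$ Tools that we borrow.}
Lemma~\ref{l:descent} is the descent lemma of \citet{PAGE}, combined with the
stepsize rule used by \citet{EF21}. Pairing it with one error recursion is how
\alg{PAGE} and \alg{MARINA} are analyzed. Orthogonality of noise over time is
basic to \alg{SARAH} \citep{SARAH} and \alg{SPIDER} \citep{SPIDER}, and
\citet{Luo} unroll estimators with momentum and resets into martingale sums.
It is also standard that independent compressors divide the variance of one
round by $n$; see, e.g., \citet{EFBV}. Our step is to apply orthogonality across
nodes to the \emph{accumulated} errors of \alg{DASHA}, so that the server needs
no recursion of its own. We have not seen this step in earlier analyses of the
method.

\section{Contributions}

\textbf{$\bullet$ One recursion for \alg{DASHA}.}
Section~\ref{s:grad} proves Theorem~6.1 of \citet{TR} in a few lines, using no
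outside result.

\noindent\textbf{$\bullet$ One proof for the family.}
Appendix~\ref{s:proofs} treats all four methods, with and without the P\L\
condition and with the general initialization of the original appendix. It uses
one recursion for each source of noise (Table~\ref{t:structure}), and there are
no Lyapunov weights to find.

\noindent\textbf{$\bullet$ Better constants.}
Each theorem below implies its original counterpart (Section~\ref{s:compare}).
The methods and the orders of their rates are due to \citet{TR}.

\begin{table}[h]
\centering\small
\caption{Number of error recursions in the proof.}\label{t:structure}
\begin{tabular}{lcccc}
\toprule
 & \alg{DASHA} & \alg{DASHA-PAGE} & \alg{DASHA-MVR} & \alg{DASHA-SYNC-MVR}\\
\midrule
\citet{TR} & 2 & 4 & 4 & 3\\
\citet{SPB} & 2 & -- & -- & --\\
This paper & 1 & 2 & 2 & 2\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm Description}

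Node $i$ stores two vectors $h_i^t$ and $g_i^t$, and the server stores
$g^t=\frac1n\sum_i g_i^t$. Round $t=0,\dots,T-1$ has three steps.
\begin{enumerate}
\item The server broadcasts $x^{t+1}=x^t-\gamma g^t$. In \alg{DASHA-PAGE} and
\alg{DASHA-SYNC-MVR}, it also tosses a coin $c^{t+1}\sim\mathrm{Bernoulli}(p)$
shared by all nodes.
\item Using the same mini-batch at both points, node $i$ computes
\[
h_i^{t+1}=\begin{cases}
\nabla f_i(x^{t+1}) & \text{\alg{DASHA}; \alg{DASHA-PAGE} if } c^{t+1}=1,\\
\tn' f_i(x^{t+1}) & \text{\alg{DASHA-SYNC-MVR} if } c^{t+1}=1,\\
h_i^t+\tn f_i(x^{t+1})-\tn f_i(x^t) & \text{both coin methods if } c^{t+1}=0,\\
\tn f_i(x^{t+1})+(1-b)\big(h_i^t-\tn f_i(x^t)\big) & \text{\alg{DASHA-MVR}}.
\end{cases}
\]
\item Node $i$ sends $\cC_i(u_i^{t+1})$ and updates $g_i^t$, where
\begin{equation}\label{e:alg}
u_i^{t+1}=h_i^{t+1}-h_i^t-a(g_i^t-h_i^t),\qquad
g_i^{t+1}=g_i^t+\cC_i(u_i^{t+1}).
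\end{equation}
The one exception is \alg{DASHA-SYNC-MVR} with $c^{t+1}=1$, where the node sends
$g_i^{t+1}=h_i^{t+1}$ uncompressed.
\end{enumerate}
The output $\widehat x^T$ is drawn uniformly from $x^0,\dots,x^{T-1}$. The
parameters $p,b\in(0,1]$ are arbitrary and, as in the original theorems,
$a=1/(2\omega+1)$. Since $2\omega a=1-a$,
\begin{equation}\label{e:a}
(1-a)^2+2\omega a^2=1-a .
\end{equation}
Every coin, sample and compressor call uses fresh independent randomness. We take
$x^0,g_i^0,h_i^0$ to be deterministic; for a random initialization, condition on it.

\section{Assumptions}

The assumptions are those of \citet{TR}. Assumptions~\ref{a:comp}
and~\ref{a:basic} are in force everywhere.

\begin{assumption}\label{a:basic}
We have $f\ge f^*$ for some $f^*\in\R$, the gradient $\nabla f$ is $L$-Lipschitz,
and each $\nabla f_i$ is $L_i$-Lipschitz. Put $\hL^2:=\frac1n\sum_iL_i^2$.
\end{assumption}

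\begin{assumption}[finite-sum setting]\label{a:fs}
Each $\nabla f_{ij}$ is $L_{\max}$-Lipschitz.
\end{assumption}

\begin{assumption}[stochastic setting]\label{a:st}
For all $i,x,y$, we have $\E_\xi\nabla f_i(x;\xi)=\nabla f_i(x)$,
$\E_\xi\norm{\nabla f_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$, and
\[
\E_\xi\norm{\nabla f_i(x;\xi)-\nabla f_i(y;\xi)-(\nabla f_i(x)-\nabla f_i(y))}^2
\le L_\sigma^2\norm{x-y}^2 .
\]
\end{assumption}
By induction on $t$, all vectors produced by the methods have finite second moments.

\section{Theoretical Convergence Rates}\label{s:rates}

For a tuple $v=(v_1,\dots,v_n)$ of random vectors, write
$\bar v:=\frac1n\sum_iv_i$ and $|v|^2:=\frac1n\sum_i\E\norm{v_i}^2$. The
\emph{compression error} and the \emph{oracle error} of node $i$ are
\[
e_i^t:=g_i^t-h_i^t,\qquad r_i^t:=h_i^t-\nabla f_i(x^t).
\]
We also put $\Delta:=f(x^0)-f^*$ and
\[
\kappa:=\omega(2\omega+1)=\frac\omega a,\qquad
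G_t:=\E\norm{g^t-\nabla f(x^t)}^2,\qquad
D_t:=\E\norm{x^{t+1}-x^t}^2 .
\]
Subtracting $h_i^{t+1}$ from the update \eqref{e:alg} gives
\begin{equation}\label{e:err}
e_i^{t+1}=(1-a)e_i^t+\zeta_i^{t+1},\qquad
\zeta_i^{t+1}:=\cC_i(u_i^{t+1})-u_i^{t+1}.
\end{equation}

\subsection{Gradient Setting (\alg{DASHA})}\label{s:grad}

\begin{theorem}\label{t:main}
Run \alg{DASHA} with $g_i^0=h_i^0=\nabla f_i(x^0)$ and
$0<\gamma\le\Big(L+\sqrt{\frac{2\omega(2\omega+1)}{n}}\,\hL\Big)^{-1}$. Then
\[
\E\norm{\nabla f(\widehat x^T)}^2\le\frac{2\Delta}{\gamma T}.
\]
\end{theorem}

We need only the usual descent inequality, which holds for any vector $g^t$.

\begin{lemma}\label{l:descent}
If $A\ge0$ and $0<\gamma\le(L+\sqrt A)^{-1}$, then
\[
\E f(x^{t+1})-\E f(x^t)+\frac\gamma2\E\norm{\nabla f(x^t)}^2
\le\frac\gamma2\,(G_t-AD_t).
\]
\end{lemma}
\begin{proof}
By smoothness, $f(x^{t+1})-f(x^t)$ is at most
\[
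-\gamma\inp{\nabla f(x^t)}{g^t}+\frac{L\gamma^2}{2}\norm{g^t}^2
=\frac\gamma2\Big(\norm{g^t-\nabla f(x^t)}^2-\norm{\nabla f(x^t)}^2
-(1-L\gamma)\norm{g^t}^2\Big).
\]
Now use $1-L\gamma\ge\gamma\sqrt A\ge\gamma^2A$ and $\gamma g^t=x^t-x^{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Here $e_i^t=g_i^t-\nabla f_i(x^t)$ and $e_i^0=0$. Given the past, the vectors
$\zeta_1^{t+1},\dots,\zeta_n^{t+1}$ in \eqref{e:err} are independent and
centered. Hence, for $i\ne j$,
\[
\E\inp{e_i^{t+1}}{e_j^{t+1}}=(1-a)^2\,\E\inp{e_i^t}{e_j^t}=\dots=0,
\qquad\text{and so}\qquad G_t=\E\norm{\bar e^t}^2=\frac{|e^t|^2}{n}.
\]
Moreover, $|\zeta^{t+1}|^2\le\omega|u^{t+1}|^2\le2\omega\hL^2D_t+2\omega a^2|e^t|^2$,
so \eqref{e:a} gives
\[
|e^{t+1}|^2=(1-a)^2|e^t|^2+|\zeta^{t+1}|^2\le(1-a)|e^t|^2+2\omega\hL^2D_t .
\]
Summing over $t<T$ yields $a\sum_t|e^t|^2\le2\omega\hL^2\sum_tD_t$. That is,
$\sum_tG_t\le A\sum_tD_t$ with $A=2\kappa\hL^2/n$. Summing Lemma~\ref{l:descent}
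now gives $\frac\gamma2\sum_t\E\norm{\nabla f(x^t)}^2\le\Delta$.
\end{proof}

The errors of different nodes are in general dependent, because all of them
influence the iterates. The proof uses only that they are uncorrelated.

\begin{corollary}
With the largest stepsize in Theorem~\ref{t:main}, any
$T\ge2\Delta(L+\sqrt{2\kappa/n}\,\hL)/\varepsilon$ gives an $\varepsilon$-solution.
For Rand$K$ with $K\le d/\sqrt n$, it suffices that each node sends
$\cO\big(d+\frac{\hL\Delta d}{\varepsilon\sqrt n}\big)$ coordinates.
\end{corollary}
Indeed, a node sends $d+KT$ coordinates, $\sqrt{2\kappa}\le2d/K$, and one may take
$L\le\hL$.

The remaining theorems of this section are proved in Appendix~\ref{s:proofs}.
Each gives numbers $A,C,\theta,q$ for which
\begin{equation}\label{e:rate}
\E\norm{\nabla f(\widehat x^T)}^2\le\frac{2\Delta}{\gamma T}+\frac{I_{\theta,q}}{T}+C
\qquad\text{whenever } 0<\gamma\le(L+\sqrt A)^{-1}.
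\end{equation}
The cost of the initialization is
\begin{equation}\label{e:I}
I_{\theta,q}:=2(2\omega+1)\norm{\bar e^0}^2+\frac{4\omega}{n}|e^0|^2
+\frac2\theta\norm{\bar r^0}^2+\frac{8q\kappa}{n}|r^0|^2,
\end{equation}
which vanishes when $g_i^0=h_i^0=\nabla f_i(x^0)$.

\begin{theorem}\label{t:gd}
For \alg{DASHA} with $h_i^0=\nabla f_i(x^0)$ and arbitrary $g_i^0$, the bound
\eqref{e:rate} holds with $\theta=1$, $q=0$, $A=2\kappa\hL^2/n$ and $C=0$.
\end{theorem}

In the next three theorems, both $g_i^0$ and $h_i^0$ are arbitrary.

\subsection{Finite-Sum Setting (\alg{DASHA-PAGE})}
\begin{theorem}\label{t:page}
Under Assumption~\ref{a:fs}, \alg{DASHA-PAGE} satisfies \eqref{e:rate} with
$\theta=p$, $q=1$,
\[
A=\frac{4\kappa\hL^2}{n}+\Big(10\kappa+\frac1p\Big)\frac{(1-p)L_{\max}^2}{nB},
\qquad C=0 .
\]
\end{theorem}

\subsection{Stochastic Setting (\alg{DASHA-MVR})}
\begin{theorem}\label{t:mvr}
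Under Assumption~\ref{a:st}, \alg{DASHA-MVR} satisfies \eqref{e:rate} with
$\theta=q=b$,
\[
A=\frac{4\kappa\hL^2}{n}+\Big(20\kappa+\frac2b\Big)\frac{(1-b)^2L_\sigma^2}{nB},
\qquad C=\Big(20\kappa+\frac2b\Big)\frac{b^2\sigma^2}{nB}.
\]
\end{theorem}

\subsection{Stochastic Setting (\alg{DASHA-SYNC-MVR})}
\begin{theorem}\label{t:sync}
Under Assumption~\ref{a:st}, \alg{DASHA-SYNC-MVR} satisfies \eqref{e:rate} with
$\theta=p$, $q=0$,
\[
A=\frac{2\kappa(1-p)}{n}\Big(\hL^2+\frac{L_\sigma^2}{B}\Big)
+\frac{(1-p)L_\sigma^2}{pnB},\qquad C=\frac{\sigma^2}{nB'} .
\]
\end{theorem}

\subsection{Comparison with the original theorems}\label{s:compare}

Here and in \citet{TR}, the quantity under the square root in the stepsize rule
has the form
\[
\frac\kappa n\big(c_1\hL^2+c_2\ell^2\big)+c_3\frac{\ell^2}{\theta n}.
\]
For the four methods in order, $\ell^2$ equals $0$, $(1-p)L_{\max}^2/B$,
$(1-b)^2L_\sigma^2/B$ and $(1-p)L_\sigma^2/B$. For the last method, $\hL^2$ is
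replaced by $(1-p)\hL^2$. Table~\ref{t:const} lists the coefficients.

\begin{table}[h]
\centering\small
\caption{Stepsize coefficients $(c_1,c_2,c_3)$. Smaller values allow larger
stepsizes.}\label{t:const}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{General nonconvex case}
 & \multicolumn{2}{c}{P\L\ case (Theorem~\ref{t:pl})}\\
Method & Original & This paper & Original & This paper\\
\midrule
\alg{DASHA} ($c_1$ only) & $16$ & $2$ & $40$ & $4$\\
\alg{DASHA-PAGE} & $(48,48,2)$ & $(4,10,1)$ & $(400,200,4)$ & $(8,20,2)$\\
\alg{DASHA-MVR} & $(96,96,4)$ & $(4,20,2)$ & $(400,400,8)$ & $(8,40,4)$\\
\alg{DASHA-SYNC-MVR} & $(12,12,2)$ & $(2,2,1)$ & $(40,40,4)$ & $(4,4,2)$\\
\bottomrule
\end{tabular}
\end{table}

The numerical coefficients $(2,4,2,8)$ in \eqref{e:I} replace the original
$(2,4,2,32)$, or $(2,8,2,80)$ in the P\L\ case. In the term $C$ of
\alg{DASHA-MVR}, the factor $20\kappa+2/b$ replaces $96\kappa+4/b$, or
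$200\kappa+4/b$ in the P\L\ case. For \alg{DASHA-SYNC-MVR}, the term $C$ is
halved. Thus every stepsize allowed originally is allowed here, with a bound at
least as good. The complexity bounds that \citet{TR} deduce from their theorems
therefore carry over.

\appendix

\section{Polyak-\L ojasiewicz Condition}

\begin{assumption}\label{a:pl}
With $f^*=\inf f$, there is $\mu>0$ such that
$\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^*)$ for all $x$.
\end{assumption}

\begin{theorem}\label{t:pl}
Add Assumption~\ref{a:pl} to any of Theorems~\ref{t:gd}--\ref{t:sync}, and keep
its $A,C,\theta,q$. If
$0<\gamma\le\min\big\{(L+\sqrt{2A})^{-1},\frac a{2\mu},\frac\theta{2\mu}\big\}$,
then
\[
\E f(x^T)-f^*\le(1-\gamma\mu)^T\big(\Delta+\gamma I_{\theta,q}\big)+\frac C\mu .
\]
\end{theorem}

\section{Theorems with Proofs}\label{s:proofs}

We prove Theorems~\ref{t:gd}--\ref{t:sync} and Theorem~\ref{t:pl} together. For the
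former put $\mu=0$ and $k=1$, and for the latter put $k=2$. Let
\[
S(X_t):=\sum_{t=0}^{T-1}(1-\gamma\mu)^{-(t+1)}X_t,
\]
which is the ordinary sum when $\mu=0$. It telescopes:
\begin{equation}\label{e:tel}
S\big(X_{t+1}-(1-\gamma\mu)X_t\big)=(1-\gamma\mu)^{-T}X_T-X_0 .
\end{equation}
For $\lambda\in\{a,\theta\}$ we have $\lambda-\gamma\mu\ge\lambda/k$. Hence, for a
nonnegative sequence $X_t$,
\begin{equation}\label{e:sum}
X_{t+1}\le(1-\lambda)X_t+Y_t\ \text{ for all } t
\quad\Longrightarrow\quad S(X_t)\le\frac k\lambda\big(X_0+S(Y_t)\big).
\end{equation}
In particular, $S((1-\lambda)^t)\le k/\lambda$, with the convention $0^0=1$.

\begin{lemma}\label{l:goal}
Each of the theorems follows from the inequality
\begin{equation}\label{e:goal}
S(G_t)\le k\big(I_{\theta,q}+S(AD_t+C)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta_t:=\E f(x^t)-f^*\ge0$. Lemma~\ref{l:descent}, with $kA$ in place of
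$A$, and \eqref{e:goal} give
\[
S\Big(\delta_{t+1}-\delta_t+\frac\gamma2\E\norm{\nabla f(x^t)}^2\Big)
\le\frac{k\gamma}{2}\big(I_{\theta,q}+C\,S(1)\big).
\]
If $\mu=0$, the left side is at least
$\frac{\gamma T}2\E\norm{\nabla f(\widehat x^T)}^2-\Delta$ and $S(1)=T$, which
gives \eqref{e:rate}. Under Assumption~\ref{a:pl}, the left side is at least
$(1-\gamma\mu)^{-T}\delta_T-\Delta$ by \eqref{e:tel}, and
$S(1)\le(1-\gamma\mu)^{-T}/(\gamma\mu)$. This gives Theorem~\ref{t:pl}.
\end{proof}

To prove \eqref{e:goal}, we write each error as a multiple of its previous value
plus noise:
\begin{equation}\label{e:lin}
e_i^{t+1}=\alpha_{t+1}e_i^t+\zeta_i^{t+1},\qquad
r_i^{t+1}=\beta_{t+1}r_i^t+\eta_i^{t+1}.
\end{equation}
Let $\chi_{t+1}=0$ in the uncompressed rounds of \alg{DASHA-SYNC-MVR}, and
$\chi_{t+1}=1$ in all other cases. By \eqref{e:err}, the first equation holds
with $\alpha_{t+1}=(1-a)\chi_{t+1}$ if we set $\zeta_i^{t+1}=0$ in uncompressed
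rounds. Assumption~\ref{a:comp} gives
\begin{equation}\label{e:zeta}
|\zeta^{t+1}|^2\le2\omega H_t+2\omega a^2|e^t|^2,\qquad
H_t:=\frac1n\sum_{i=1}^n\E\Big[\chi_{t+1}\norm{h_i^{t+1}-h_i^t}^2\Big].
\end{equation}
The second equation restates the definition of $h_i^{t+1}$. In round $t$, put
$c=c^{t+1}$, $s_i=\tn f_i-\nabla f_i$ and $s_i'=\tn' f_i-\nabla f_i$. Then:
\begin{center}
\begin{tabular}{lccl}
\toprule
Method & $\theta$ & $\beta_{t+1}$ & $\eta_i^{t+1}$\\
\midrule
\alg{DASHA} & $1$ & $0$ & $0$\\
\alg{DASHA-PAGE} & $p$ & $1-c$ & $(1-c)\big(s_i(x^{t+1})-s_i(x^t)\big)$\\
\alg{DASHA-MVR} & $b$ & $1-b$ &
 $(1-b)\big(s_i(x^{t+1})-s_i(x^t)\big)+b\,s_i(x^{t+1})$\\
\alg{DASHA-SYNC-MVR} & $p$ & $1-c$ &
 $(1-c)\big(s_i(x^{t+1})-s_i(x^t)\big)+c\,s_i'(x^{t+1})$\\
\bottomrule
\end{tabular}
\end{center}
In every row, $\E\beta_{t+1}^2\le1-\theta$. Let $N_t:=|\eta^{t+1}|^2$, and define
the accumulated variances of the compressors and of the oracle by $V_0=U_0=0$ and
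\begin{equation}\label{e:VU}
V_{t+1}=(1-a)^2V_t+|\zeta^{t+1}|^2,\qquad U_{t+1}=(1-\theta)U_t+N_t .
\end{equation}
These two sequences control both the nodes and the server.

\begin{lemma}[orthogonality]\label{l:orth}
For all $t\ge0$,
\begin{gather}
|e^t|^2\le(1-a)^t|e^0|^2+V_t,\qquad
|r^t|^2\le(1-\theta)^t|r^0|^2+U_t,\label{e:loc}\\
G_t\le2(1-a)^t\norm{\bar e^0}^2+2(1-\theta)^t\norm{\bar r^0}^2
+\frac{V_t+U_t}{n}.\label{e:glob}
\end{gather}
\end{lemma}
\begin{proof}
Let $\alpha_{\tau,t}:=\alpha_{\tau+1}\cdots\alpha_t$ and
$\beta_{\tau,t}:=\beta_{\tau+1}\cdots\beta_t$. Unrolling \eqref{e:lin},
\[
e_i^t=\alpha_{0,t}e_i^0+\sum_{\tau=1}^t\alpha_{\tau,t}\zeta_i^\tau,\qquad
r_i^t=\beta_{0,t}r_i^0+\sum_{\tau=1}^t\beta_{\tau,t}\eta_i^\tau .
\]
Condition on all coins, which fixes the coefficients. Reveal the remaining
randomness round by round: first the mini-batches of nodes $1,\dots,n$, then their
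compressors. Each $\eta_i^\tau$ and each $\zeta_i^\tau$ is determined at its own
step and has mean zero given the earlier steps. So the $2nt$ noise terms above are
orthogonal in $L^2$ to one another and to the initial terms.

We have $\alpha_{\tau,t}^2\le(1-a)^{2(t-\tau)}$. The factor $\beta_{\tau,t}$
depends only on later coins, so it is independent of $\eta_i^\tau$, and
$\E\beta_{\tau,t}^2\le(1-\theta)^{t-\tau}$. Therefore
\[
\sum_{i,\tau}\E\norm{\alpha_{\tau,t}\zeta_i^\tau}^2\le nV_t,\qquad
\sum_{i,\tau}\E\norm{\beta_{\tau,t}\eta_i^\tau}^2\le nU_t .
\]
The Pythagorean theorem applied to $e_i^t$ and to $r_i^t$ gives \eqref{e:loc}.
Applied to $g^t-\nabla f(x^t)=\frac1n\sum_i(e_i^t+r_i^t)$, it gives
$G_t\le\E\norm{\alpha_{0,t}\bar e^0+\beta_{0,t}\bar r^0}^2+(V_t+U_t)/n$, and
\eqref{e:glob} follows.
\end{proof}

\begin{lemma}\label{l:main}
For all four methods,
\[
S(G_t)\le k\Big(I_{\theta,0}+\frac{2\kappa}{n}S(H_t)+\frac{1}{\theta n}S(N_t)\Big),
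\qquad
S(|r^t|^2)\le\frac2\theta\big(|r^0|^2+S(N_t)\big).
\]
\end{lemma}
\begin{proof}
Insert \eqref{e:zeta} and \eqref{e:loc} into \eqref{e:VU}, and use \eqref{e:a}:
\[
V_{t+1}\le(1-a)V_t+2\omega H_t+2\omega a^2(1-a)^t|e^0|^2 .
\]
Since $S((1-a)^t)\le2/a$, the rule \eqref{e:sum} gives
$S(V_t)\le k\big(2\kappa S(H_t)+4\omega|e^0|^2\big)$. It also gives
$S(U_t)\le\frac k\theta S(N_t)$. Now apply $S$ to \eqref{e:glob} and to the second
inequality in \eqref{e:loc}.
\end{proof}

It remains to bound $H_t$ and $N_t$ for each method. Recall that $x^{t+1}$ and
$r^t$ are determined before the coin and the samples of round $t$ are drawn.

\subsection{Case of \alg{DASHA}}
Here $N_t=0$ and $H_t\le\hL^2D_t$. Lemma~\ref{l:main} gives \eqref{e:goal} with
the constants of Theorem~\ref{t:gd}. \qed

\subsection{Case of \alg{DASHA-PAGE} and \alg{DASHA-MVR}}
By \eqref{e:lin},
\[
h_i^{t+1}-h_i^t=\big[\nabla f_i(x^{t+1})-\nabla f_i(x^t)-(1-\beta_{t+1})r_i^t\big]
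+\eta_i^{t+1}.
\]
Given the past and the coin, the bracket is fixed and $\eta_i^{t+1}$ is centered.
Both methods have $\E(1-\beta_{t+1})^2=q\theta$ with $q\le1$. Hence
$H_t\le2\hL^2D_t+2q\theta|r^t|^2+N_t$, and the second bound of Lemma~\ref{l:main}
yields
\[
S(H_t)\le2\hL^2S(D_t)+4q|r^0|^2+5S(N_t).
\]
The first bound of Lemma~\ref{l:main} then becomes
\[
S(G_t)\le k\Big(I_{\theta,q}+\frac{4\kappa\hL^2}{n}S(D_t)
+\frac{10\kappa+1/\theta}{n}S(N_t)\Big).
\]
Averaging $B$ independent samples divides the variance by $B$, and a variance is
at most the second moment. So Assumptions~\ref{a:fs} and~\ref{a:st} give, for
\alg{DASHA-PAGE} and \alg{DASHA-MVR} respectively,
\[
N_t\le\frac{(1-p)L_{\max}^2}{B}D_t
\qquad\text{and}\qquad
N_t\le\frac{2(1-b)^2L_\sigma^2}{B}D_t+\frac{2b^2\sigma^2}{B}.
\]
Substituting gives \eqref{e:goal} with the constants of Theorems~\ref{t:page}
and~\ref{t:mvr}. \qed

\subsection{Case of \alg{DASHA-SYNC-MVR}}
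A round is compressed with probability $1-p$. In that case $h_i^{t+1}-h_i^t$ is
the sum of $\nabla f_i(x^{t+1})-\nabla f_i(x^t)$ and the centered vector
$s_i(x^{t+1})-s_i(x^t)$. By Assumption~\ref{a:st},
\[
H_t\le(1-p)\Big(\hL^2+\frac{L_\sigma^2}{B}\Big)D_t,\qquad
N_t\le\frac{(1-p)L_\sigma^2}{B}D_t+\frac{p\sigma^2}{B'} .
\]
Lemma~\ref{l:main} gives \eqref{e:goal} with the constants of
Theorem~\ref{t:sync}. \qed

\medskip
By Lemma~\ref{l:goal}, this proves Theorems~\ref{t:gd}--\ref{t:sync} and
Theorem~\ref{t:pl}.

\end{document}
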